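# Limits of Randomized Linear Programming Bid Prices for Network Revenue Management with Customer Choice Behavior

Claude

*Autonomous unpublished manuscript*

(Research Paper)

## Abstract

Kunnumkal and Topaloglu (2011) compute bid prices under customer choice in two stages. A mixed integer program plans the offer sets, and linear programs with demands sampled from this plan supply the prices. They prove that the value of the mixed integer program is asymptotically exact. We show that this result does not extend to the bid price policy. Suppose that the two stages are re-solved together, on any schedule fixed in advance. There are hub-and-spoke logit instances with $m$ flight legs on which the policy asymptotically earns only an $O(\ln m/m)$ fraction of the optimal revenue. With one leg, one logit segment and a growing sample size, the best asymptotic guarantee is exactly $1/2$. We then let the policy plan every $\Gamma$ periods and price every $\Delta$ periods, using $N$ samples, over a horizon of length $T$. It is asymptotically optimal on all single-leg instances with substitutable choice and positive no-purchase probability, under all tie-breaking rules, if and only if $\Delta\ll\sqrt T\ll\Gamma$ and $N\to\infty$. These conditions also suffice on networks if the capacities in the sampled programs are randomly perturbed.

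*Keywords.* network revenue management, customer choice behavior, bid prices, re-solving, lower bounds.

---

An approximation to a network revenue management problem has two uses. Its objective value estimates the optimal revenue, and its solution guides the decisions. A guarantee for the first use is often taken as evidence for the second. With bid prices this step needs care, because the policy keeps only one number for each flight leg.

Under independent demand, the randomized linear program of Talluri and van Ryzin (1999) obtains these numbers by averaging dual solutions over demand samples. Under customer choice, there is no demand to sample until the offer sets are fixed. Kunnumkal and Topaloglu (2011) therefore first solve a mixed integer program that selects an offer set for each period. We call its solution a plan. They prove that the value of this program is asymptotically equal to the optimal revenue, and they suggest this as a partial explanation for the good numerical performance of their bid prices. Their implementation re-solves both stages at five equally spaced times.

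This paper asks whether the policy inherits the asymptotic guarantee. It does not, even when it is re-solved in every period with arbitrarily many samples. The mechanism is easiest to see on one leg. A fresh plan typically matches expected demand to capacity, so half of the samples leave seats empty. The bid price is then about half of the lowest planned fare, whatever a seat is worth. The price corrects itself only after sales have departed from the plan by order $\sqrt T$, and a new plan erases this departure. A plan must therefore last much longer than $\sqrt T$ periods, while prices must be refreshed much more often. A common schedule cannot do both.

Several earlier papers study bid prices and re-solving. Talluri and van Ryzin (1998) and Topaloglu (2009) give asymptotic results for the deterministic and randomized linear programs under independent demand, where no plan is needed. Cooper (2002) shows that re-solving can reduce revenue. The closest negative result is that of Jasin and Kumar (2013), who show that re-solving does not improve the order of the loss of bid prices from the deterministic linear program. Bumpensanti and Wang (2020) show that frequently re-solving a probabilistic allocation can lose order $\sqrt T$ on degenerate instances. The losses that we find are of order $T$ and come from the interaction of planning and sampling.

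Under customer choice, bounded loss is achieved by Jasin and Kumar (2012) for nondegenerate instances and by Li, Wang and Zhang (2026) for the multinomial logit model. Their policies follow primal solutions. Our positive results do not improve on those rates, and serve to locate the exact boundary of the lower bounds. Their proofs use potential functions in the spirit of Vera, Banerjee and Gurvich (2021). The network version also uses smoothing by a uniform perturbation, as in Kalai and Vempala (2005). We know of no earlier performance bound, in either direction, for the policy studied here.

The paper contributes three results. 1) When both stages share a schedule fixed in advance, we construct hub-and-spoke logit instances on which the asymptotic revenue fraction is $O(\ln m/m)$, for every such schedule, sample size and tie-breaking rule. 2) For these policies with a growing sample size, we show that the best guarantee on one leg with one logit segment is exactly $1/2$. 3) For separate periodic schedules, we give necessary and sufficient conditions for asymptotic optimality on all single-leg instances of our model under all tie-breaking rules. We extend sufficiency to networks by perturbing the capacities.

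Section 1 sets up the problem. Section 2 describes the policy and the structure of its plans. Section 3 gives the lower bounds, and Section 4 the matching single-leg guarantee. Section 5 treats separate schedules.

## 1 PROBLEM FORMULATION

There are $m$ flight legs and a finite set $\mathcal J$ of itineraries. Itinerary $j$ has fare $r_j>0$ and a nonzero consumption vector $a_j\in\{0,1\}^m$. We let $A$ be the matrix with columns $a_j$ and put $\bar r=\max_j r_j$. There are $T$ periods, and leg $i$ starts with $\lfloor\rho_iT\rfloor$ seats, where $\rho_i>0$. The vector $x_t$ gives the capacities at the start of period $t$.

In each period we offer a set $S$ of itineraries that still have capacity. At most one is sold, and it is $j$ with probability $P_j(S)$, independently of the past. We write $Q(S)=\sum_jP_j(S)$ and $R(S)=\sum_jr_jP_j(S)$, and suppose that $R$ is not identically zero. The following assumption holds throughout.

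**Assumption 1** *We have $P_j(S')\ge P_j(S)$ whenever $j\in S'\subseteq S$, and $Q(S)<1$ for all $S$.*

For prices $\pi\ge0$, define
$$M(S,\pi)=\sum_jP_j(S)(r_j-a_j\cdot\pi),\qquad g(\pi)=\max_SM(S,\pi),\qquad \psi_j(\pi)=(r_j-a_j\cdot\pi)^+.$$
Let $S,\mathcal A\subseteq\mathcal J$. Keeping only the members of $S\cap\mathcal A$ with $\psi_j(\pi)>0$ and using Assumption 1, we get
$$\max_{S'\subseteq\mathcal A}M(S',\pi)\ge\sum_{j\in\mathcal A}P_j(S)\psi_j(\pi).\tag{1}$$

In the *logit model*, the itineraries are partitioned into segments $\mathcal J_l$ with arrival probabilities $\lambda_l>0$ and weights $v_j>0$. For $j\in S\cap\mathcal J_l$, we have $P_j(S)=\lambda_lv_j/(1+\sum_{k\in S\cap\mathcal J_l}v_k)$. Assumption 1 holds, and the maximization of $M(\cdot,\pi)$ separates by segment. Put $n_j=r_j-a_j\cdot\pi$ and let $\gamma$ be the unique root of
$$\gamma=\sum_{j\in\mathcal J_l}v_j(n_j-\gamma)^+.\tag{2}$$
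A set $S\subseteq\mathcal J_l$ has margin at least $\lambda_l\gamma$ exactly when $\sum_{j\in S}v_j(n_j-\gamma)\ge\gamma$. Hence the maximizers in the segment are the sets that contain every $j$ with $n_j>\gamma$ and no $j$ with $n_j<\gamma$.

With capacities $x$ and $s$ periods left, the choice based deterministic linear program and its dual are
$$Z_{LP}(x,s)=\max_{h\ge0}\Big\{\sum_SR(S)h(S):\sum_SAP(S)h(S)\le x,\ \sum_Sh(S)=s\Big\}=\min_{\mu\ge0}\{\mu\cdot x+sg(\mu)\}.\tag{3}$$
A vector $\mu\ge0$ is optimal in (3) if some mixture of maximizers of $M(\cdot,\mu)$ consumes capacity at rate exactly $x/s$.

Let $Z_T=Z_{LP}(x_1,T)$, which is of order $T$, and let $V_T$ be the optimal expected revenue. Then $V_T\le Z_T$ and $V_T/Z_T\to1$; see Liu and van Ryzin (2008). A policy with expected revenue $\mathrm{Rev}_T$ is *asymptotically optimal* if $\mathrm{Rev}_T/V_T\to1$.

All limits are taken as $T\to\infty$ with the instance fixed. Our examples can be taken with rational data, so they also apply under the scaling of Kunnumkal and Topaloglu (2011). The constant $C$ may change from line to line. It may depend on the instance and other fixed parameters, but not on $T$, the state or the policy.

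## 2 RANDOMIZED LINEAR PROGRAM AND ITS PLANS

For a demand vector $d$, let
$$F(x,d)=\max\{r\cdot y:Ay\le x,\ 0\le y\le d\}=\min_{\pi\ge0}L(\pi;x,d),\qquad L(\pi;x,d)=\pi\cdot x+\sum_jd_j\psi_j(\pi).$$
We take dual solutions in $[0,\bar r]^m$. This is always possible, and it is automatic on legs with positive capacity. It follows that $F$ is $\bar r$-Lipschitz in the $\ell_1$ norm.

The mixed integer program of Kunnumkal and Topaloglu (2011), solved in period $t=T-s+1$, is
$$Z_{MIP}(x,s)=\max_{\hat S_t,\dots,\hat S_T}F\Big(x,\sum_{u=t}^TP(\hat S_u)\Big).$$
A *plan* is an optimal sequence. Given a plan, $D_t$ is the demand vector of independent simulated customers who choose from $\hat S_t,\dots,\hat S_T$, and $d_t$ is its mean. Note that $\mathbb E\|D_t-d_t\|_1\le C\sqrt T$.

A policy has planning periods and pricing periods, both fixed in advance. Period 1 is a planning period, and every planning period is a pricing period.

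- In a planning period, the policy computes a plan for the current state.
- In a pricing period $t$, it draws $N$ fresh samples of $D_t$ from the current plan. It sets $\hat\pi$ to the average of the dual solutions of $F(x_t,D_t)$.
- In every period, it offers a set of available itineraries that maximizes $M(\cdot,\hat\pi)$.

The schedules and $N$ may depend on $T$. A *tie-breaking rule* selects among optimal solutions in these three steps. It treats the samples separately and alike, so that their dual solutions are independent and identically distributed given the history. A policy is *synchronous* if its planning and pricing periods coincide. The bid price policy of Kunnumkal and Topaloglu (2011) is synchronous.

Our first lemma shows that plans follow the linear program to within a constant. Part (a) refines Lemmas 1 and 2 of their paper.

**Lemma 1** *(a) We have $0\le Z_{LP}(x,s)-Z_{MIP}(x,s)\le(m+1)\bar r$.*

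*Now fix $\mu\ge0$ and let $(x,s)$ be any state at which $\mu$ is optimal in (3). Let $d$ be the mean demand of any plan for this state, and let $y$ solve $F(x,d)$.*

*(b) We have $x_i-(Ay)_i\le C$ if $\mu_i>0$, and $y_j\le C$ if $r_j<a_j\cdot\mu$.*

*(c) Suppose that the model is logit and that every segment has an itinerary with $r_j>a_j\cdot\mu$. Then all but $C$ sets of the plan maximize $M(\cdot,\mu)$, and $\|d-y\|_1\le C$.*

**Proof:** A basic optimal solution of (3) uses at most $m+1$ sets. Rounding their durations down gives the upper bound in (a). For a dual optimal $\mu$, we have the identity
$$Z_{LP}-Z_{MIP}=\mu\cdot(x-Ay)+\sum_j\big[\psi_j(\mu)d_j-(r_j-a_j\cdot\mu)y_j\big]+\sum_u\Big[g(\mu)-\sum_jP_j(\hat S_u)\psi_j(\mu)\Big].$$
Every term is nonnegative, by feasibility and (1). This completes (a) and bounds every term by $(m+1)\bar r$. Part (b) follows, as does $d_j-y_j\le C$ when $\psi_j(\mu)>0$.

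For (c), consider a set $S$ whose bracket in the last sum vanishes. Then (1) with $\mathcal A=\mathcal J$ is tight in every segment, so $S$ contains an itinerary with $\psi_j(\mu)>0$ from every segment. If $S$ also contained one with $\psi_j(\mu)=0$, deleting it would strictly increase $\sum_jP_j(S)\psi_j(\mu)$, contrary to (1). Thus $S$ contains no such itinerary and maximizes $M(\cdot,\mu)$. There are finitely many sets, so at most $C$ brackets are nonzero. In particular, $d_j\le C$ when $\psi_j(\mu)=0$. $\square$

The next lemma applies to the sampled demand for any group of itineraries.

**Lemma 2** *Let $X$ be a sum of independent Bernoulli variables with parameters at most $\max_SQ(S)$. Then $\mathbb P\{|X-x|\le b\}\le Cb/\sqrt x$ for all $b,x\ge1$. As $x\to\infty$, we have $\mathbb P\{X>x\}\ge\frac12-o(1)$ if $\mathbb EX\ge x-O(1)$, and $\mathbb P\{X<x\}\ge\frac12-o(1)$ if $\mathbb EX\le x+O(1)$.*

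**Proof:** We have $\mathbb EX/C\le\operatorname{Var}X\le\mathbb EX$. If $\mathbb EX\ge x/2$, all claims follow from the Berry–Esseen theorem. Otherwise, Markov's inequality gives $\mathbb P\{X<x\}\ge1/2$, and Chebyshev's inequality gives $\mathbb P\{|X-x|\le b\}\le8/x$ for $b\le x/4$. For $b>x/4$ the first claim is trivial. $\square$

On a single leg, let $D^{\ge p}$ be the sampled demand with fare at least $p>0$. Let $p^-$ be the largest fare below $p$, or zero if there is none. The slopes of $L$ show that every dual solution satisfies
$$D^{\ge p}>x\ \Longrightarrow\ \pi\ge p,\qquad\qquad D^{\ge p}<x\ \Longrightarrow\ \pi\le p^-.\tag{4}$$

## 3 LOWER BOUNDS FOR SYNCHRONOUS POLICIES

We use one family of logit instances. It has a trunk leg $0$ leaving a hub and $K\ge0$ small feeder legs entering the hub. The feeders earn little revenue. In almost every sample, however, their overflows displace enough connecting passengers to leave the trunk with spare seats. The trunk then gets a very low price and is sold off at a very low fare.

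Fix $0<\epsilon\le1/40$ and $f\in[2\epsilon,3/4]$. The trunk has capacity rate $\rho_0=\beta=\epsilon^2$. If $K\ge1$, each feeder has capacity rate $\alpha=\epsilon\beta/K$. There is one segment for each origin destination pair.

| Segment | Legs | Arrival probability | Fares | Weights |
|---|---|---|---|---|
| trunk (itineraries 1, 2, 3) | $0$ | $1/2$ | $2,\ 1,\ f$ | $\epsilon\beta,\ 8\beta,\ 1$ |
| local, $k=1,\dots,K$ | $k$ | $1.6\alpha$ | $7,\ 4$ | $1,\ 2$ |
| connecting, $k=1,\dots,K$ | $k$ and $0$ | $0.2\alpha$ | $3$ | $1$ |

We consider two settings of the parameters.

- *Single leg:* $K=0$, $f=\frac12+2\epsilon$ and $N\ge\epsilon^{-3}$.
- *Hub:* $\epsilon=\lceil72\ln K\rceil/K$, $f=2\epsilon$ and $N\ge1$, where $K\ge2$ is large enough that $\epsilon\le1/40$.

Put $T_0=\lfloor\epsilon T\rfloor$. A period $t\le T_0$ is *regular* if the trunk has at least $\epsilon\beta T$ seats and each feeder has at least $0.9\alpha T$ seats.

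**Lemma 3** *In both settings, if a plan and prices are computed in a regular period, then $\hat\pi_0>f-\epsilon$ with conditional probability at most $\epsilon+o(1)$, uniformly over states and tie-breaking rules.*

**Proof:** Let $(x,s)$ be the state, and put $\mu_0=1-\epsilon\beta$ and $\mu_k=1$ for $k\ge1$. We find the maximizers of $M(\cdot,\mu)$ from (2).

In the trunk segment, $\gamma=\epsilon\beta$ and the maximizers are $\{1\}$ and $\{1,2\}$. Their sales rates are at most $\epsilon\beta/2$ and at least $3\beta$, respectively. In a local segment, $\gamma=3$ and the two maximizers have rates $0.8\alpha$ and $1.2\alpha$. Each connecting itinerary is offered and sells at rate $0.1\alpha$.

Regularity gives $x_0/s-0.1K\alpha\in[0.9\epsilon\beta,2\beta]$, where $K\alpha$ is read as zero if $K=0$. It also gives $x_k/s-0.1\alpha\in[0.8\alpha,\alpha]$. Hence a mixture of maximizers consumes at rate $x/s$, and $\mu$ is optimal in (3). By Lemma 1, the mean demand $d$ of any plan satisfies
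$$\|Ad-x\|_1\le C,\tag{5}$$
and each connecting itinerary has mean demand at least $0.1\alpha s-C$.

*Single leg.* By (4), (5) and Lemma 2, a sampled dual solution is zero with probability at least $\frac12-o(1)$. The mean demand for itinerary 1 is at most $x_0/2$, so the dual solution is at most 1 with probability $1-o(1)$. Its mean is therefore at most $\frac12+o(1)$, and its variance is at most 1. Chebyshev's inequality bounds the required probability by $1/(N\epsilon^2)+o(1)\le\epsilon+o(1)$.

*Hub.* For a sample $D$, put $\xi=AD-x$ and $G=\sum_{k=1}^K\xi_k^+-\xi_0$. With probability $1-o(1)$, the connecting demand on each feeder $k$ exceeds $\xi_k^+$. On this event, consider $F(x,D)$ without the trunk constraint. The connecting fare is the lowest on each feeder. So it is optimal to reject $\xi_k^+$ connecting requests on feeder $k$ and to accept everything else. This solution uses $x_0-G$ trunk seats. If $G>0$, it is optimal for $F(x,D)$ and leaves the trunk slack. Every dual solution then has $\pi_0=0$.

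It remains to bound $\mathbb P\{G\le0\}$. By (5), $\mathbb E\xi=O(1)$, and $\operatorname{Var}\xi_k\ge0.8\alpha T$ for $k\ge1$ and large $T$. The positive part of a standard normal variable has mean greater than $0.39$. The central limit theorem and uniform integrability therefore give, for large $T$,
$$\mathbb EG\ge\tfrac13K\sqrt{\alpha T}=\tfrac13\sqrt{\epsilon K\beta T}=:b.$$

Changing one simulated customer from no purchase to any purchase changes $G$ by at most 1. Hence the Doob martingale of $G$ has increments bounded by 2, and the increment for period $u$ has conditional variance at most $Q(\hat S_u)$. These bounds sum to $\|d\|_1$, which is at most $2\beta T$ by (5). The inequality of Freedman (1975) gives
$$\mathbb P\{G\le0\}\le\exp\Big(-\frac{b^2}{4\beta T+4b}\Big)=e^{-\epsilon K/36}+o(1)\le K^{-2}+o(1).$$
Since $\pi_0\le7$, Markov's inequality yields $\mathbb P\{\hat\pi_0>\epsilon\}\le7/(\epsilon K^2)+o(1)\le\epsilon+o(1)$ for every $N$. $\square$

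Lemma 3 applies until the trunk is nearly sold out, so re-solving cannot stop the cheap sales.

**Proposition 1** *The following hold for all synchronous policies, with any schedule and tie-breaking rule.*

*(a) For every $\delta>0$, there are a single-leg instance with one logit segment and a number $N_0$ such that $\limsup\mathrm{Rev}_T/V_T\le\frac12+\delta$ whenever $N\ge N_0$.*

*(b) There is an absolute constant $C_0$ such that, for every $m\ge2$, some hub-and-spoke logit instance with $m$ legs has $\limsup\mathrm{Rev}_T/V_T\le C_0\ln m/m$ for all sample sizes. Its itineraries use at most two legs.*

*The instances do not depend on the policy.*

**Proof:** Consider a regular period with $\hat\pi_0\le f-\epsilon$. Conditional on a trunk arrival, any set without itinerary 3 earns a margin of at most $18\beta<\epsilon/2$. The set $\{3\}$ earns at least $\epsilon/2$. So itinerary 3 is offered, and it sells with probability at least $1/5$. The trunk has at most $\beta T$ seats, so the expected number of such periods is at most $5\beta T$.

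If a period is regular, so are all earlier ones, including the latest planning period. Lemma 3 now gives
$$T_0\,\mathbb P\{T_0\text{ is regular}\}\le\sum_{t\le T_0}\mathbb P\{t\text{ is regular}\}\le5\beta T+(\epsilon+o(1))T_0.$$
Thus $T_0$ is regular with probability at most $6\epsilon+o(1)$. The number of arrivals by $T_0$ that could use a given feeder is binomial with mean at most $0.045\alpha T$. The feeder condition for regularity therefore fails with probability $o(1)$. Hence, with probability at least $1-6\epsilon-o(1)$, the trunk has fewer than $\epsilon\beta T$ seats at $T_0$.

We now add up the expected revenue. Itinerary 3 earns at most $f\beta T$. Itineraries 1 and 2 together sell at rate at most $5\beta$, so they earn at most $10\epsilon\beta T$ before $T_0$. From $T_0$ on, they earn at most $2(7\epsilon+o(1))\beta T$. The itineraries that use a feeder earn at most $7\epsilon\beta T$. On the other hand, offering itinerary 2 alone shows that $Z_T\ge\lfloor\beta T\rfloor$. Therefore
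$$\limsup\mathrm{Rev}_T/V_T\le f+31\epsilon.$$
In the single leg setting this bound is $\frac12+33\epsilon$, which proves (a). In the hub setting with $K=m-1$ it is $33\epsilon$, which proves (b) for large $m$. Enlarging $C_0$ covers the remaining values of $m$. $\square$

## 4 A MATCHING GUARANTEE ON A SINGLE FLIGHT LEG

Here we show that the constant $1/2$ is exact. In this section there is one leg and one logit segment, $N\to\infty$, and the policy offers the largest maximizer of $M(\cdot,\hat\pi)$.

Let $H(z)=Z_{LP}(z,1)$, so that $Z_{LP}(x,s)=sH(x/s)$. The function $H$ is concave, nondecreasing and piecewise linear, with $H(z)\le\bar r\min\{z,1\}$. Its right derivative $H'(z)$ is dual optimal in (3) and takes finitely many values. Fix $\kappa>0$.

**Lemma 4** *Suppose that a plan and a price are computed at a state with $x,s\ge\kappa T$. Let $z=x/s$ and let $S$ be the offered set. Then*
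$$2R(S)\ge H(z)+H'(z)\,(Q(S)-z)^+-e,$$
*where $e\ge0$ has conditional mean $o(1)$, uniformly over such states.*

**Proof:** Put $\mu=H'(z)$ and let $\pi$ be a sampled dual solution. If $\mu>0$, Lemma 1(b) gives $\mathbb ED^{\ge\mu}\ge x-C$. By (4) and Lemma 2,
$$\mathbb E\pi\ge\mu/2-o(1),\tag{6}$$
which also holds when $\mu=0$.

If $\mu<\bar r$, Lemma 1(c) shows that the total mean demand is at most $x+C$. Then $\pi=0$ with probability at least $\frac12-o(1)$. We always have $\pi x\le F(x,D)\le sH(z)+\bar r\|D-d\|_1$. Thus
$$\mu<\bar r\ \Longrightarrow\ z\,\mathbb E\pi\le H(z)/2+o(1).\tag{7}$$

We have $\mathbb E|\hat\pi-\mathbb E\pi|\le\bar r/\sqrt N$, and $z$ is bounded. By (3),
$$R(S)=g(\hat\pi)+\hat\pi Q(S)\ge H(z)+\hat\pi\,(Q(S)-z).$$
If $Q(S)\ge z$, the claim follows from (6).

Suppose that $Q(S)<z$. Since $\hat\pi\le\bar r$, the largest maximizer $S$ contains all itineraries with fare $\bar r$. Under the logit model, no set sells these itineraries at a rate above $Q(S)$. Hence $H(z)<\bar rz$, and so $\mu<\bar r$. The claim follows from (7) and $R(S)\ge H(z)-\hat\pi z$. $\square$

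**Proposition 2** *Consider one leg with one logit segment. Suppose that a synchronous policy keeps each plan for at most $o(T)$ periods, has $N\to\infty$ and offers the largest maximizer. Then $\liminf\mathrm{Rev}_T/V_T\ge1/2$.*

**Proof:** Define $\tilde H(z)=\kappa^{-1}\int_z^{z+\kappa}H$ and $\Psi(x,s)=s\tilde H(x/s)$. Then $H\le\tilde H\le H+\bar r\kappa$ and $0\le\tilde H'\le H'$, and $\tilde H'$ is $(\bar r/\kappa)$-Lipschitz.

Consider a plan made at a state with $x,s\ge\kappa T$ and kept for $b=o(T)$ periods. For large $T$ the leg cannot sell out in these periods, so one set $S$ is offered throughout. If $X$ seats are sold, then $z=x/s$ changes by $(bz-X)/(s-b)$. Taylor's theorem gives
$$\Psi(x,s)-\Psi(x-X,s-b)\le b\tilde H(z)+\tilde H'(z)(X-bz)+Cb^2/T.$$
Given $S$, the mean of $X$ is $bQ(S)$. By Lemma 4, the expectation of the right side is at most $b\,(2\,\mathbb ER(S)+\bar r\kappa+o(1))$.

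We sum up to the first planning period with $\min\{x,s\}<\kappa T$. There $\Psi\le2\bar r\kappa T$, while initially $\Psi\ge Z_T$. Hence $Z_T\le2\,\mathrm{Rev}_T+3\bar r\kappa T+o(T)$, and $\kappa>0$ is arbitrary. $\square$

Propositions 1(a) and 2 determine the single-leg guarantee.

**Corollary 1** *Over single-leg instances with one logit segment, the best worst-case asymptotic revenue ratio of a synchronous policy with $N\to\infty$ is exactly $1/2$.*

## 5 ASYMPTOTIC OPTIMALITY WITH SEPARATE SCHEDULES

A *periodic policy* plans every $\Gamma$ periods and prices every $\Delta$ periods, where $\Delta\le T$ and $\Delta$ divides $\Gamma$. Any $\Gamma\ge T$ means a single plan, so we may take $\Gamma\le2T$. This section studies the conditions
$$\Delta/\sqrt T\to0,\qquad\Gamma/\sqrt T\to\infty,\qquad N\to\infty.\tag{8}$$
No synchronous periodic policy satisfies them.

For networks, we also consider a *perturbed* policy. It takes its dual solutions from $F(x_t+U,D_t)$, where $U$ is uniform on $[0,\sqrt T]^m$ and is drawn independently for each sample. For the unperturbed policy we put $U=0$.

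### 5.1 SUFFICIENCY

A *block* is the interval $[t,t')$ from one pricing period to the next, or to $T+1$. For a given block, we keep its plan fixed, even if $t'$ is a planning period. Let $\pi'$ be a dual solution of $F(x_{t'}+U,D_{t'})$ for an auxiliary sample from this plan. We write $\mathbb E'$ for expectation over auxiliary samples only, and put
$$\bar\pi'=\mathbb E'\pi',\qquad e_t=\|\hat\pi-\bar\pi'\|_1,$$
where $\hat\pi$ is the price used in the block. Given $\kappa\ge0$, the block is *active* if $\|x_t\|_1\ge\kappa T$.

**Lemma 5** *If $\Delta\le\sqrt T$, then the perturbed and unperturbed policies both satisfy*
$$Z_T-\mathrm{Rev}_T\le\bar r\kappa T+C\,\frac{T^{3/2}}{\Gamma}\ln\Big(2+\frac{\Gamma}{\sqrt T}\Big)+2\Delta\,\mathbb E\sum_{\text{active blocks}}e_t.$$

**Proof:** For the current plan, define the potential $W_u(x)=\mathbb E'F(x+U,D_u)$. The Lipschitz property gives
$$|W_u(x)-F(x,d_u)|\le C\sqrt T.\tag{9}$$
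By Lemma 1(a), the initial potential is at least $Z_T-C\sqrt T$. A new plan maximizes $F(x,d_u)$, so adopting it lowers the potential by at most $C\sqrt T$. There are at most $3T/\Gamma$ plans. After the last active block, the potential is at most $\bar r(\kappa T+m\sqrt T)$. It remains to compare the fall in potential within a block with the revenue.

*The cost of averaging.* Write $x'=x_{t'}$ and $d'=d_{t'}$, and let $\mathcal A$ be the set of itineraries available at $x'$. We claim that
$$\eta_j:=\mathbb E'\psi_j(\pi')-\mathbf 1(j\in\mathcal A)\,\psi_j(\bar\pi')\le C\min\{1,\sqrt T/d'_j\}.\tag{10}$$
Clearly $\eta_j\le\bar r$. By (9) and weak duality,
$$\mathbb E'L(\pi';x',d')\le W_{t'}(x')+C\sqrt T\le L(\bar\pi';x',d')+C\sqrt T.$$
The terms involving $x'$ cancel, leaving $\sum_jd'_j[\mathbb E'\psi_j(\pi')-\psi_j(\bar\pi')]\le C\sqrt T$. Every summand is nonnegative by convexity, which proves (10) for $j\in\mathcal A$.

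If $j\notin\mathcal A$, then $j$ uses a leg with $x'_i=0$. When $\psi_j(\pi')>0$, complementary slackness shows that all sampled demand for $j$ is accepted, so this demand is at most $U_i\le\sqrt T$. Thus $d'_j\,\mathbb E'\psi_j(\pi')\le\bar r(\sqrt T+\mathbb E'\|D_{t'}-d'\|_1)\le C\sqrt T$, which completes (10).

*One block.* Write $D_t=D_{t'}+B$, where $B$ is the independent simulated demand within the block, with mean $b$. Weak duality gives
$$F(x_t+U,D_t)\le L(\pi';x_t+U,D_t)=F(x'+U,D_{t'})+\pi'\cdot(x_t-x')+\sum_jB_j\psi_j(\pi').$$
We apply $\mathbb E'$, use the definition of $\eta_j$, and replace $\bar\pi'$ by $\hat\pi$ at a cost of at most $2\Delta e_t$. The itineraries in $\mathcal A$ are available throughout the block. So (1) shows that the sets $S_u$ actually offered satisfy
$$W_t(x_t)-W_{t'}(x')\le\hat\pi\cdot(x_t-x')+\sum_{u=t}^{t'-1}M(S_u,\hat\pi)+2\Delta e_t+\sum_jb_j\eta_j.$$
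Given the history at $t$, the first two terms on the right have the same expectation as the revenue in the block.

*Summation.* Let $k_j\le d'_j$ be the planned demand for $j$ from $t'$ until the plan is replaced or the horizon ends. Since $b_j\le\sqrt T$,
$$b_j\min\Big\{1,\frac{\sqrt T}{k_j}\Big\}\le\frac{3\sqrt T\,b_j}{k_j+b_j+\sqrt T}\le3\sqrt T\,\ln\frac{k_j+b_j+\sqrt T}{k_j+\sqrt T}.$$
Over the blocks of one plan, the right side telescopes to at most $3\sqrt T\ln(1+\Gamma/\sqrt T)$. Using (10) and summing over active blocks proves the lemma. $\square$

**Proposition 3** *(a) On a single leg, an unperturbed periodic policy that satisfies (8) is asymptotically optimal under every tie-breaking rule.*

*(b) On any network and under every tie-breaking rule, the perturbed periodic policy satisfies*
$$\frac{Z_T-\mathrm{Rev}_T}{T}\le C\Big[\frac{\Delta}{\sqrt T}+\frac{\sqrt T}{\Gamma}\ln\Big(2+\frac{\Gamma}{\sqrt T}\Big)+\frac1{\sqrt N}\Big].$$

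**Proof:** Let $\bar\pi$ be the conditional mean of a sampled dual solution at the start of a block. Then $\mathbb E\|\hat\pi-\bar\pi\|_1\le m\bar r/\sqrt N$, so we need only compare $\bar\pi$ with $\bar\pi'$. We use the coupling $D_t=D_{t'}+B$.

For (a), fix $\kappa>0$. For each fare $p$, the quantities $D_t^{\ge p}-x_t$ and $D_{t'}^{\ge p}-x_{t'}$ differ by at most $\Delta$. By (4), the two dual solutions coincide unless $|D_t^{\ge p}-x_t|\le\Delta$ for some fare $p$. In an active block, Lemma 2 therefore gives $|\bar\pi-\bar\pi'|\le C\Delta/\sqrt{\kappa T}$. Lemma 5 and (8) yield $Z_T-\mathrm{Rev}_T\le\bar r\kappa T+o(T)$, and $\kappa$ is arbitrary.

For (b), the bound is trivial if $\Delta>\sqrt T$. Otherwise, note that the sampled dual solution is almost surely the gradient of $F(\cdot,D_t)$ at $x_t+U$. Integrating over $U_i$ gives
$$\bar\pi_i=\frac1{\sqrt T}\,\mathbb E'\Big[F(x_t+U,D_t)\big|_{U_i=\sqrt T}-F(x_t+U,D_t)\big|_{U_i=0}\Big].$$
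The same formula holds for $\bar\pi'_i$ with $(x_{t'},D_{t'})$. The Lipschitz property gives $\|\bar\pi-\bar\pi'\|_1\le C\Delta/\sqrt T$, and Lemma 5 with $\kappa=0$ finishes the proof. $\square$

### 5.2 NECESSITY

We now show that each condition in (8) is needed.

**Lemma 6** *If (8) fails, then there are a single-leg instance with one logit segment and a tie-breaking rule for which the unperturbed periodic policy loses $\Omega(T)$ along a subsequence.*

**Proof:** Take arrival probability 1, capacity rate $17/24$, and four itineraries with unit weights and fares $2$, $\frac32+\epsilon$, $\frac32$ and $\frac32-\epsilon$, where $0<\epsilon\le1/100$. A set of $k$ itineraries sells at rate $k/(k+1)$.

By (2), itineraries 2, 3 and 4 enter the maximizer at the prices $1+2\epsilon$, $1-\epsilon$ and $1-5\epsilon$, respectively. At $\mu=1-\epsilon$ the maximizers are $\{1,2\}$ and $\{1,2,3\}$, so $\mu$ is dual optimal whenever $x/s\in[\frac23,\frac34]$. Call a period *off target* if $|\hat\pi-1|>5\epsilon$. Neither of these two sets is offered in such a period. For large $T$,
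$$Z_T-\mathrm{Rev}_T=\mu\,\mathbb Ex_{T+1}+\mathbb E\sum_t[g(\mu)-M(S_t,\mu)].$$
Since $Z_T-V_T=o(T)$, it suffices to find $\Omega(T)$ off-target periods in expectation.

We look only at periods up to $T_0=\lfloor T/1000\rfloor$, in which $|x/s-17/24|\le0.002$ for large $T$. By Lemma 1, a plan made in such a period has total mean demand $x+O(1)$, and all but $C$ of its sets are $\{1,2\}$ or $\{1,2,3\}$. The latter makes up at least 47 percent of the plan. Up to $T_0$, the remaining mean demand is therefore at least $T/10$ for itinerary 3 and $O(1)$ for itinerary 4.

Put $w_t=\|d_t\|_1-x_t$ and $\sigma_t^2=\operatorname{Var}\|D_t\|_1\in[T/6,T]$. The gap $w_t$ is $O(1)$ in a planning period and otherwise changes by at most 1 per period. Thus the sampled demand for itineraries 1 and 2 is below $x_t$ with probability $1-o(1)$. By (4) and Lemma 2, a sampled dual solution equals $\frac32\mathbf 1(\|D_t\|_1>x_t)$ with probability $1-o(1)$. We distinguish three cases, passing to a subsequence in each.

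*Case 1: $N$ is constant.* Each price is $0$ or $\frac32$ with probability at least $2^{-N}-o(1)$. Both values are off target.

In the other cases $N\to\infty$. Let $\Phi$ be the standard normal distribution function. The Berry–Esseen theorem gives, uniformly over pricing periods $t\le T_0$,
$$\mathbb E\big|\hat\pi-\tfrac32\Phi(w_t/\sigma_t)\big|=o(1).\tag{11}$$

*Case 2: $\Gamma\le a\sqrt T$ for some $a\ge1$.* Consider a period at most $\sqrt T/100$ periods after the latest planning period. Its price was computed with $|w_t|/\sigma_t\le0.03$. By (11), this price is below $0.8$ with probability $1-o(1)$. At least a fraction $1/(100a)$ of the periods up to $T_0$ are of this kind.

*Case 3: $\Delta\ge a\sqrt T$ for some $a>0$.* By (11), a price computed from a fresh plan tends to $\frac34$ in probability. If $\Delta>T_0/4$, the first block therefore suffices. Suppose that $\Delta\le T_0/4$.

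Every reordering of a plan is a plan. We break ties by spreading its two main sets evenly. Any $\Delta$ consecutive periods then have planned demand $\Delta x/s+O(1)$, where $(x,s)$ is the state at planning. We also offer the largest maximizer, so that one set is offered throughout each block.

We claim that two consecutive prices, computed at $t$ and $t'=t+\Delta\le T_0$, are both on target with probability $o(1)$. This is clear if $t'$ is a planning period. Otherwise, $w_{t'}-w_t$ equals the sales in the block minus its planned demand. Every rate $k/(k+1)$ differs from $x/s$ by more than $1/30$. By Chebyshev's inequality, with probability $1-o(1)$,
$$|w_{t'}-w_t|\ge\Delta/40.\tag{12}$$

Let $\zeta=\Phi^{-1}(2/3)$. Choose $\epsilon$ so small that $|\frac32\Phi(v)-1|\le6\epsilon$ implies $|v-\zeta|\le a/100$. If both prices are on target, then by (11), outside an event of probability $o(1)$,
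$$|w_{t'}-w_t|\le\zeta\,|\sigma_t-\sigma_{t'}|+\frac{a\sqrt T}{50}\le O\Big(\frac{\Delta}{\sqrt T}\Big)+\frac{\Delta}{50}.$$
This contradicts (12) for large $T$ and proves the claim. Pairing consecutive blocks gives at least $(1-o(1))T_0/4$ off-target periods in expectation. $\square$

Only Case 3 uses a particular tie-breaking rule. Combining Proposition 3(a) and Lemma 6 gives the characterization.

**Proposition 4** *An unperturbed periodic policy is asymptotically optimal on every single-leg instance satisfying Assumption 1, under every tie-breaking rule, if and only if $\Delta/\sqrt T\to0$, $\Gamma/\sqrt T\to\infty$ and $N\to\infty$.*

## 6 CONCLUSIONS

The asymptotic exactness of the mixed integer program does not pass to the bid prices built on it. When both stages share a schedule fixed in advance, the policy can asymptotically lose all but an $O(\ln m/m)$ fraction of the revenue on hub-and-spoke logit networks. With one leg, one logit segment and a growing sample size, its best guarantee is exactly one half. Separate periodic schedules remove the loss on one leg, with a sharp threshold at $\sqrt T$ for each stage. They do so on networks as well once the sampled capacities are perturbed. In particular, the expensive integer program needs to be solved only once.

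We have not shown that the rate $\ln m/m$ is the worst possible, and we have not optimized its constant, which is large. Our results are asymptotic and do not conflict with the experiments of Kunnumkal and Topaloglu (2011) on short horizons. They also do not cover the use of the prices as inputs to dynamic programming decomposition, which is exact on a single leg.
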